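# Pointwise Posterior Sampling for Nonsmooth Private Learning with Pure and Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling attains the optimal rates for private convex empirical risk minimization (ERM), but an implementation keeps $\delta=0$ only if it controls exponentially rare events. Lin et al. (2024) achieved this for smooth, strongly convex losses with about $d^2$ passes over the $n$ records. We give a sampler for arbitrary convex Lipschitz losses whose error is bounded pointwise. Under pure differential privacy (DP) it makes $\tilde O(\min\{d^{1/4},\sqrt{n/d}\})$ passes, hence $\tilde O(n^{7/6})$ gradient queries. Under pure Gaussian DP it makes $\tilde O(\sqrt d)$ passes. These bounds improve on the known ones even for sampling in total variation. The main tool is a hypercontractive inequality for a kinetic process that uses one subgradient at a time. A slightly modified posterior needs only polylogarithmically many passes, and gives the optimal pure-DP excess risk $O(d/(n\varepsilon))$ with $\tilde O(n)$ queries.

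## 1 Introduction

One draw from a Gibbs posterior solves convex ERM at the optimal rate under pure DP (Bassily et al., 2014) and under Gaussian DP (Gopi et al., 2022). A sampler that is accurate only in total variation (TV) inherits neither guarantee. Lin et al. (2024) repair this by driving the TV error down to $e^{-\tilde\Theta(d)}$ and then perturbing the sample. Their chain needs smoothness and strong convexity, and the high accuracy costs an extra factor of $d$. They leave open the complexity without these assumptions. We therefore ask:

> *How many gradient queries does it take to sample a nonsmooth posterior while keeping $\delta=0$?*

### 1.1 Our Contributions

1. We construct a subsampled kinetic process for nonsmooth potentials and prove that it is hypercontractive in constant time (Theorem 1). It resolves events of probability $e^{-D}$ in time logarithmic in $D$.
2. We sample the posterior of any convex Lipschitz losses with pointwise accuracy (Theorem 2). Its pure and Gaussian privacy parameters are preserved up to an arbitrarily small additive loss (Corollary 5).
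3. We attain the optimal pure-DP rate for convex Lipschitz ERM, with no logarithmic loss in risk, using $\tilde O(n)$ queries (Theorem 3).

### 1.2 Related Work

The table lists individual-loss queries at constant privacy parameters, omitting logarithms and condition numbers.

| Sampler | Losses | Accuracy | Pure-DP posterior | Gaussian-DP posterior |
|---|---|---|---|---|
| Lin et al. (2024) | smooth, strongly convex | $W_\infty$ | $nd^2$ | $nd^2$ |
| Gopi et al. (2022) | convex, Lipschitz | TV | $n^2/d$ | $n^2$ |
| Kook and Vempala (2025) | convex | Rényi-$\infty$ | $nd^2$ or more | $nd^2$ or more |
| Theorem 2 | convex, Lipschitz | pointwise | $n\min\{d^{1/4},\sqrt{n/d}\}$ | $n\sqrt d$ |

The two middle rows use function values only. For pure-DP ERM, purified DP-SGD uses $\tilde O(n^2/d)$ queries at constant $\varepsilon$ and loses logarithms in the risk (Lin et al., 2025). Lowy (2026) treats heavy-tailed losses in polynomial time. Under approximate DP, Carmon et al. (2023) solve nonsmooth stochastic convex optimization with $\tilde O(n^{4/3})$ queries.

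Several ingredients come from earlier work.

- Our process is a variant of the velocity-jump samplers of Monmarché et al. (2020). Subsampling with control variates follows Bierkens et al. (2019), and per-record latent variables go back to Albert and Chib (1993).
- Li and Lu (2026) proved hypercontractivity of underdamped Langevin dynamics for smooth convex potentials with exact gradients, building on Lu (2026). We use their transport argument and their forward/backward interpolation. Our additions are nonsmooth potentials and the control of subsampling noise.
- The $L^2$ bound for weighted paths follows Wu (2000).
- The final perturbation and mixing steps follow Mangoubi and Vishnoi (2022) and Lin et al. (2024, 2025).

## 2 Problem Setup and Preliminaries

**Symbols and notations.** We write $\mathbb B(R)$ for the closed Euclidean ball about $0$, $\gamma$ for the standard Gaussian measure, and $a_\pm=\max\{\pm a,0\}$. For convex $F$, $\nabla F$ is a fixed Borel choice of subgradient, and
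$$\mathrm{Br}_F(z',z)=F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\ge0 .$$
The letter $C$ denotes absolute constants. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including inverse accuracies.

### 2.1 Private Empirical Risk Minimization

Record $i$ determines a convex loss $f_i$ that is $1$-Lipschitz on a neighborhood of $\mathbb B(2)\subset\mathbb R^d$. The domain $\Theta$ is a convex body with $\mathbb B(r_0)\subset\Theta\subset\mathbb B(1)$ and known gauge $\|\cdot\|_\Theta$. Other radii and Lipschitz constants follow by scaling. Excess risk refers to $\frac1n\sum_if_i$ on $\Theta$.

A *query* returns $f_i(\theta)$ and $\nabla f_i(\theta)$ for one $i$ and one $\theta$. A *pass* is $n$ queries. We assume exact real arithmetic.

### 2.2 Differential Privacy Definitions

Let $\nu,\nu'$ be the output laws on two datasets that differ in one record. A mechanism is $\varepsilon$-DP if always $\nu(A)\le e^\varepsilon\nu'(A)$. It is $\mu$-GDP if always $|\Phi^{-1}(\nu(A))-\Phi^{-1}(\nu'(A))|\le\mu$, where $\Phi$ is the normal distribution function (Dong et al., 2022). Two laws whose ratio lies in $[e^{-\xi},e^\xi]$ satisfy the second inequality with $\mu=2\xi$ (Lin et al., 2024, Appendix A).

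### 2.3 Exact Posterior Sampling

For $\beta>0$, the posterior is
$$\pi_\beta(\theta)\propto\exp\Big(-\beta\sum_{i=1}^nf_i(\theta)-\frac d2|\theta|^2\Big)\mathbf 1\{\theta\in\Theta\}.$$

**Lemma 1** (Gopi et al., 2022; see Lin et al., 2024, Section 2.3). *A draw from $\pi_\beta$ is $4\beta$-DP and $(2\beta/\sqrt d)$-GDP. Its expected excess risk is at most $3d/(2\beta n)$.*

The choices $\beta\asymp\varepsilon$ and $\beta\asymp\mu\sqrt d$ give the optimal rates $d/(n\varepsilon)$ and $\sqrt d/(n\mu)$.

## 3 Technical Tools

### 3.1 Overview: Why hypercontractivity?

Pure DP requires control of events of probability $e^{-D}$ with $D\approx d$. A spectral gap provides this after time of order $D$, and hypercontractivity after time of order $\log D$.

The obstacle is subsampling. A process that preserves the posterior must offset gradient noise with friction, and friction slows mixing. Assumption 1 below says that the curvature of the potential absorbs this friction. General convex losses need not have such curvature, so Section 4 creates it with one latent coordinate per record.

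### 3.2 A Subsampled Kinetic Process

Let $\Omega\subset\mathbb R^N$ be a convex body, and let $\mathcal V\supset\mathbb B(1)$ be a compact convex set of velocities. Consider
$$U=q+\sum_{j=0}^nu_j,\qquad\pi\propto e^{-U}\mathbf 1_\Omega,\qquad\bar\pi=\pi\otimes\gamma .$$
Here $q$ is a strictly convex quadratic, and each $u_j$ is convex on $\Omega$ with bounded subgradient $g_j$. Given rates $B_j>0$, put
$$\lambda_j^\pm(z,v)=B_j+\langle g_j(z),v\rangle_\pm .$$

**Algorithm 1 (kinetic process).** The state is $\zeta_t=(Z_t,V_t)$.

1. Between kicks, follow $dZ=V\,dt$ and $dV=-(\nabla q(Z)+V)\,dt+\sqrt2\,dW$.
2. A kick of type $j$ occurs at rate $\lambda_j^+(Z,V)$.
3. It replaces $V$ by $V-Sg_j(Z)$, where $S\ge0$ has hazard rate $s\mapsto\lambda_j^-(Z,V-sg_j(Z))$.

Step 1 has Gaussian transitions. Step 2 is simulated by Poisson thinning, and step 3 by solving a quadratic equation. Let $\mathcal G_t$ be the event that the state stays in $G=\Omega\times\mathcal V$ up to time $t$. Nothing below depends on the behavior after leaving $G$.

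**Assumption 1 (Curvature).** For all $z,z'\in\Omega$, with $\Delta=z'-z$, we have $|\langle g_j(z),\Delta\rangle|\le B_j/4$ and
$$\mathrm{Br}_U(z',z)\ge\tfrac14|\Delta|^2+\sum_j\frac4{B_j}\langle g_j(z),\Delta\rangle^2-\eta .$$

**Assumption 2 (Confinement at level $D$).** A number $M\ge2$ bounds $N$, $n+1$ and all $B_j$, and it bounds $|g_j|$, $|\nabla q|$ and $|v|$ on $G$. Both $\gamma(v\notin\frac12\mathcal V)$ and $\pi(\operatorname{dist}(z,\partial\Omega)\le1/M)$ are at most $e^{-8D}$.

**Theorem 1 (Hypercontractivity).** *Let $K_t\varphi(\zeta)=\mathbb E_\zeta[\varphi(\zeta_t)\mathbf 1_{\mathcal G_t}]$. There is an absolute $p\in(1,2)$, with conjugate exponent $p'$, such that under Assumption 1*
$$\|K_{14}\|_{L^p(\bar\pi)\to L^{p'}(\bar\pi)}\le e^\eta .$$

From now on, $\eta>0$ is a sufficiently small absolute constant.

**Corollary 2 (Multiplicative mixing).** *Let Assumptions 1 and 2 hold with $\delta\in(0,\frac12)$ and $D\ge C\log(M/\delta)$. Start from a position with law at most $e^D\pi$. Run $\lceil\log_2(1/\delta)\rceil$ blocks of duration $C\log D$, drawing a fresh $V\sim\gamma$ before each. Then the law $\nu$ of the final position satisfies*
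$$|\nu(A)-\pi(A)|\le\delta\,\pi(A)+e^{-D}\qquad\text{for all }A .$$

The proofs are in Appendices A and B. The next lemma is our source of curvature. Write $\phi_\kappa(t)=t+t^2/(2\kappa)$.

**Lemma 3.** *Let $\rho$ be convex on $\Omega$ with $|\rho|\le\kappa/2$ and $\mathrm{Br}_\rho\le\kappa$. Put $u=\phi_\kappa\circ\rho$, $g=\nabla u(z)$ and $B=72\kappa$. Then $|\langle g,\Delta\rangle|\le B/4$ and*
$$\mathrm{Br}_u(z',z)\ge\frac4B\langle g,\Delta\rangle^2+\frac{(\rho(z')-\rho(z))^2}{4\kappa}.$$

*Proof.* Let $a=\rho(z')-\rho(z)$ and $b=\mathrm{Br}_\rho(z',z)$. Since $\phi_\kappa'(\rho)\in[\frac12,\frac32]$,
$$\mathrm{Br}_u=\phi_\kappa'(\rho(z))\,b+\frac{a^2}{2\kappa}\ge\frac{a^2+b^2}{2\kappa}.$$
Also $|\langle g,\Delta\rangle|\le\frac32|a-b|\le3\kappa$, so $\langle g,\Delta\rangle^2\le9\kappa\,\mathrm{Br}_u$. Each term on the right of the claim is therefore at most $\frac12\mathrm{Br}_u$. ∎

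## 4 Main Results: Pointwise Posterior Sampling

### 4.1 Localization

Rescale by $x=\sqrt d\,\theta$, and let $\mathbb B=\mathbb B(2\sqrt d)$. The functions $h_i(x)=\beta f_i(x/\sqrt d)$ are $\ell$-Lipschitz with $\ell=\beta/\sqrt d$. Fix an accuracy $\delta\in(0,\frac12)$ and set
$$L=\log\frac{C_0\,nd(1+\beta)}{r_0\delta},\qquad\Lambda=e^{4L},\qquad D=C_1dL .$$
Here $C_1$ is a large constant, and $C_0$ is chosen after all other constants. We replace the constraint by a penalty:
$$P(x)=\Lambda\big(\|x/\sqrt d\|_\Theta-1\big)_+,\qquad F=\tfrac12|x|^2+P+\sum_ih_i,\qquad F^*=\min_{\mathbb B}F .$$

**Lemma 4 (Localization).** *With $\tilde O(d+n+n\beta)$ queries one can find a point $\hat x$ and affine functions $a_i$, each an average of tangents to $h_i$ at points of $\mathbb B$, with the following property. Except with probability $CLe^{-D}$, the residuals $r_i=h_i-a_i$ satisfy*
$$F(\hat x)-F^*\le CD,\qquad\sum_ir_i(x)\le C\,(F(x)-F^*+D)\quad\text{for all }x\in\mathbb B .$$

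The proof is in Appendix C. Such residuals are convex and $2\ell$-Lipschitz, with $0\le r_i\le8\beta$ and $\mathrm{Br}_{r_i}\le8\beta$ on $\mathbb B$.

### 4.2 The Lifted Sampler

We attach to record $i$ a coordinate $y_i$ that is essentially $r_i(x)$ plus Gaussian noise. With $\kappa=C(\beta+L)$, the joint potential is
$$U(x,y)=F(x)+\sum_i\Big[\frac{(r_i(x)-y_i)^2}{2\kappa}+\frac{\delta y_i^2}{n\kappa^2}+\Lambda\Big(|y_i|-\frac\kappa8\Big)_+\Big].\tag{1}$$
The lift barely changes the $x$-marginal. Its purpose is the identity
$$r_i+\frac{(r_i-y_i)^2}{2\kappa}=y_i+\phi_\kappa(r_i-y_i).$$
The linear term needs no queries, and Lemma 3 applies to the other term. The price is that the $y_i$ must move quickly. Lemma 4 limits the required speed to about $d^{1/4}$ when $\beta\le1$.

Let $\nu_0$ be the law of $\theta/\max\{1,\|\theta\|_\Theta\}$ for $\theta$ uniform on $\mathbb B(1)$. It does not depend on the data.

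**Algorithm 2 (posterior sampler).**

1. Compute $\hat x$ and $a_1,\dots,a_n$ by Lemma 4.
2. Draw $x$ from a tiny ball about $\hat x$. Draw each $y_i\sim\mathcal N(r_i(x),\kappa)$, conditioned on $|y_i|\le\kappa/8$.
3. Run Algorithm 1 on (1), as in Corollary 2.
4. Perturb $x$ by tiny uniform noise. Return $x/\sqrt d$ if it lies in $\Theta$, and a draw from $\nu_0$ otherwise.

**Theorem 2 (Pointwise sampling).** *For any convex Lipschitz losses as in Section 2.1, the output law $\nu$ of Algorithm 2 satisfies*
$$|\nu(A)-\pi_\beta(A)|\le\delta\,\big(\pi_\beta(A)+\nu_0(A)\big)\qquad\text{for every Borel set }A .\tag{2}$$

1. *On every run, the number of queries is*
$$\tilde O\Big(d+n\Big[1+\beta+\min\big\{\beta\sqrt{n/d},\ \sqrt\beta\,d^{1/4}\big\}\Big]\Big).$$
2. *Suppose that for a constant $c>0$ and known vectors $|c_i|\le1$ we have $\mathrm{Br}_{f_i}(\theta',\theta)\ge c\langle\nabla f_i(\theta)-c_i,\theta'-\theta\rangle^2$ on $\mathbb B(2)$. Then the lift can be omitted, and $\tilde O(d+n+n\beta)$ queries suffice.*

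*The remaining computation is polynomial in $n,d,\beta,1/r_0,1/\delta$.*

The parameters and the proof are in Appendix D.

### 4.3 End-to-End Guarantees

**Corollary 5 (Private posterior sampling).** *Fix $\xi\in(0,\frac12)$. Return a draw from $\nu_0$ with probability $\xi$, and otherwise run Algorithm 2 with $\delta=\xi^2/2$. The output is $(4\beta+2\xi)$-DP and $(2\beta/\sqrt d+4\xi)$-GDP, and its law is within $2\xi$ of $\pi_\beta$ in TV. In particular, for $\varepsilon,\mu\le1$, posterior sampling attains its optimal rate with*

- *$\tilde O(n\min\{d^{1/4},\sqrt{n/d}\})\le\tilde O(n^{7/6})$ queries under $\varepsilon$-DP, when $d\le n$;*
- *$\tilde O(n\sqrt d)$ queries under $\mu$-GDP, when $d\le n^2$.*

Outside these ranges of $d$ the optimal rates are trivial. If only the risk matters, we can change the posterior so that part 2 of Theorem 2 applies.

**Theorem 3 (Pure DP-ERM with nearly linear queries).** *Let $\varepsilon\le1$, and let $\Theta\subset\mathbb B(1)$ be any nonempty closed convex set with a projection oracle. There is an $\varepsilon$-DP algorithm for convex Lipschitz losses with expected excess risk $O(d/(n\varepsilon))$ that makes $\tilde O(n)$ queries on every run.*

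This risk matches the lower bound of Bassily et al. (2014). Both results are proved in Appendix E.

## 5 Conclusion

Hypercontractivity removes the factor of $d$ paid for exponentially small sampling error. One latent coordinate per record removes the need for smoothness or strong convexity of the losses.

**Limitations.** We do not reach polylogarithmically many passes for the unmodified posterior of general losses, and we do not claim that $d^{1/4}$ or $\sqrt d$ is necessary. Our bounds count queries, and the other arithmetic is only bounded by a polynomial. Finite precision is not treated.

## References

- J. Albert, S. Chib. Bayesian analysis of binary and polychotomous response data. *JASA*, 1993.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. *FOCS*, 2014.
- J. Bierkens, P. Fearnhead, G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
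- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
- Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. *STOC*, 2025.
- B. Li, J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.
- Y. Lin, Y.-A. Ma, Y.-X. Wang, R. Redberg, Z. Bu. Tractable MCMC for private learning with pure and Gaussian differential privacy. *ICLR*, 2024.
- Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
- A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
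- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
- O. Mangoubi, N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. *NeurIPS*, 2022.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- P. Monmarché, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360, 2020.
- L. Wu. A deviation inequality for non-reversible Markov processes. *Ann. IHP Probab. Statist.*, 2000.

# Appendix

## A Proof of Theorem 1

### A.1 One kick

Fix $z$ and $j$, and drop them from the notation. Put $\bar\lambda=(\lambda^++\lambda^-)/2\ge B$, and note that $\lambda^+-\lambda^-=\langle g,v\rangle$.

**Lemma 6.** *For bounded $\varphi$ and $|a|\le B/4$, let $\varphi_a(v)=\mathbb E[e^{-aS}\varphi(v-Sg)]$. Then*
$$\int\lambda^+\varphi_0\,d\gamma=\int\lambda^-\varphi\,d\gamma,\tag{3}$$
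$$\int(\lambda^+\varphi\varphi_a-\bar\lambda\varphi^2)\,d\gamma\le-\Big(a-\frac{2a^2}B\Big)\int\varphi^2\,d\gamma .\tag{4}$$

*Proof.* The hazard rate is at least $B$, so $\varphi_a$ is bounded. It is absolutely continuous along lines parallel to $g$, with
$$\langle g,\nabla\varphi_a\rangle=\lambda^-(\varphi-\varphi_a)-a\varphi_a .$$
Gaussian integration by parts of $\varphi_0$ gives (3). Applied to $\varphi_a^2/2$, it gives
$$\int\big[\lambda^-(\varphi-\varphi_a)\varphi_a-a\varphi_a^2-\tfrac12\langle g,v\rangle\varphi_a^2\big]d\gamma=0 .$$
Adding this to the left side of (4) turns that side into $-\int[\bar\lambda(\varphi-\varphi_a)^2+a\varphi_a^2]\,d\gamma$. Finally,
$$B(\varphi-\varphi_a)^2+a\varphi_a^2\ge\frac{aB}{a+B}\,\varphi^2\ge\Big(a-\frac{2a^2}B\Big)\varphi^2 .\qquad∎$$

### A.2 Weighted paths

Let $\mathbb P$ be the law of the process on $[0,T]$ started from $\bar\pi$. For a field $\psi(t,z)$, evaluated along the path, define
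$$\Xi_\psi=\sum_{\text{kicks}}\langle\psi,V_t-V_{t-}\rangle+\int_0^T\sum_j\Big(\langle g_j,\psi\rangle-\frac2{B_j}\langle g_j,\psi\rangle^2\Big)dt .$$

**Lemma 7.** *(a) We have $\bar\pi K_T\le\bar\pi$.*

*(b) Let $\psi$ be bounded, with $|\langle g_j,\psi\rangle|\le B_j/4$ on $\Omega$. Let $\Upsilon(t,z,v)$ be bounded, with $\int e^{2\Upsilon}d\gamma(v)\le1$ for all $t,z$. Then for $f,\tilde f\ge0$,*
$$\mathbb E\Big[f(\zeta_0)\tilde f(\zeta_T)\mathbf 1_{\mathcal G_T}\,e^{\Xi_\psi+\int_0^T\Upsilon\,dt}\Big]\le\|f\|_{L^2(\bar\pi)}\|\tilde f\|_{L^2(\bar\pi)} .$$

*Proof.* The diffusion in step 1 preserves the Gaussian measure $\bar\pi_0\propto e^{-q}\otimes\gamma$. Its generator $\mathcal L$ preserves polynomials of degree at most $k$. On polynomials, $\langle\varphi,\mathcal L\varphi\rangle=-\|\nabla_v\varphi\|^2$ in $L^2(\bar\pi_0)$.

Let $m=d\bar\pi/d\bar\pi_0$. On $\mathcal G_T$, convexity gives $\frac d{dt}u_j(Z_t)=\langle g_j(Z_t),V_t\rangle$ for almost every $t$. Hence
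$$m(Z_0)e^{-\int\sum_j\lambda_j^+}=m(Z_T)e^{-\int\sum_j\lambda_j^-}=\sqrt{m(Z_0)m(Z_T)}\;e^{-\int\sum_j\bar\lambda_j}.\tag{5}$$

Expand the expectation over the number, types and times of the kicks, relative to the diffusion started from $\bar\pi_0$. Each path then carries the first weight in (5). Rewrite this weight using (5), restrict the rates and kicks to $G$, and drop $\mathbf 1_{\mathcal G_T}$. The result is an upper bound given by the perturbation series for the propagator of $\mathcal L+J_t$, with $J_t$ as follows.

For (a), use the second weight in (5). Then
$$J\varphi=\mathbf 1_G\sum_j\big[\lambda_j^+(\mathbf 1_G\varphi)_0-\lambda_j^-\varphi\big].$$
The operator $J$ plus a large constant preserves positivity, and $J^*1\le0$ by (3). So the adjoint propagator maps $1$ to at most $1$, which is (a).

For (b), use the third weight. With $a_j=\langle g_j,\psi\rangle$,
$$J_t\varphi=\Upsilon\varphi+\mathbf 1_G\sum_j\Big[\lambda_j^+(\mathbf 1_G\varphi)_{a_j}-\bar\lambda_j\varphi+\Big(a_j-\frac{2a_j^2}{B_j}\Big)\varphi\Big].$$
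These operators are uniformly bounded on $L^2(\bar\pi_0)$, by (3), Cauchy–Schwarz and $\mathbb Ee^{-2a_jS}\le2$. By (4), the entropy inequality and the Gaussian log-Sobolev inequality in $v$,
$$\langle\varphi,J_t\varphi\rangle\le\langle\varphi,\Upsilon\varphi\rangle\le\|\nabla_v\varphi\|^2 .$$
Let $\Pi_k$ project onto polynomials of degree at most $k$. The finite-dimensional equation driven by $\mathcal L+\Pi_kJ_t\Pi_k$ does not increase the norm. Its perturbation series converges strongly as $k\to\infty$, so the full propagator is a contraction. Pairing it with $f\sqrt m$ and $\tilde f\sqrt m$ gives (b). ∎

### A.3 A transport inequality

Let $T=14$. Let $\mathbb Q$ be a probability measure on $\mathcal G_T$ with bounded density relative to $\mathbb P$. Put
$$I(s)=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathrm{law}(V_s\mid Z_s)\,\|\,\gamma\big),\qquad\chi(t)=\Big(1-\frac{(t-7)^2}{36}\Big)_+^2 .$$
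The function $\chi$ is $C^{1,1}$, is supported on $[1,13]$, and satisfies $\chi''\ge-\chi/8$.

Fix $\sigma\in(0,\frac12)$ and a smooth probability density $k$ supported in $[-\sigma,\sigma]$. For each $t$, independently draw a path from $\mathbb Q$, a time $s\sim k(\cdot-t)$ and $\omega\sim\gamma$. Let $p_t$ be the density of $Y=Z_s+\sigma\omega$. Let $\mathsf T_t:\mathbb R^N\to\Omega$ be the Brenier map from $p_t$ to $\pi$, chosen jointly measurable. Define
$$[\![\,\cdot\,]\!]=\int\chi(t)\,\mathbb E[\,\cdot\,]\,dt,\qquad\psi(s,z)=\int\chi(t)k(s-t)\,\mathbb E\big[z-\mathsf T_t(z+\sigma\omega)\big]dt .$$

**Lemma 8** (after Lu, 2026). *If $\int I<\infty$, then*
$$-\tfrac1{16}[\![\,|Y-\mathsf T_tY|^2\,]\!]\le2\int I+[\![\,\log\pi(\mathsf T_tY)-\log p_t(Y)\,]\!]+\mathbb E_{\mathbb Q}\int\langle\psi(s,Z_s),dV_s\rangle .$$

*Proof.* Let $w$ and $\Sigma$ be the mean and covariance of $V_s$ given $Y=y$. Since $\dot Z=V$, we have $\partial_tp+\operatorname{div}(pw)=0$. The pair $(Z,V)$ is bounded under $\mathbb Q$. Hence $w$ is smooth and bounded, its first derivatives grow at most exponentially in $|y|$, and $p_t$ has Gaussian tails. These bounds justify the differentiations below.

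Let $\mathcal W(t)=\frac12W_2^2(p_t,\pi)$. Moving $Y$ along the flow of $w$, while keeping $\mathsf T_tY$ fixed, couples $p_{t\pm h}$ to $\pi$. This bounds the second difference of $\mathcal W$ from above. Integrating against $\chi$ and letting $h\to0$ gives
$$-\tfrac18\int\chi\mathcal W\le\int\chi''\mathcal W\le[\![\,|w|^2+\langle\partial_tw+(w\cdot\nabla)w,\ Y-\mathsf T_tY\rangle\,]\!].\tag{6}$$
By the continuity equation,
$$p\,(\partial_tw+(w\cdot\nabla)w)=\mathfrak F-\operatorname{div}(p\Sigma),\qquad\mathfrak F=\partial_t(pw)+\operatorname{div}\big(p(\Sigma+ww^\top)\big).$$

*The term $\mathfrak F$.* Moving the derivatives onto the two mollifiers shows that its contribution to (6) is
$$-\mathbb E_{\mathbb Q}\int\langle V_s,(\partial_s+V_s\cdot\nabla)\psi(s,Z_s)\rangle\,ds .$$
The field $\psi$ is smooth and vanishes near $s=0$ and $s=T$. So this equals $\mathbb E_{\mathbb Q}\int\langle\psi,dV_s\rangle$.

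*The term $-\operatorname{div}(p\Sigma)$.* The map $\mathsf T_t$ is the gradient of a convex function. Its distributional derivative therefore dominates its pointwise derivative $\nabla\mathsf T_t\succeq0$. Integration by parts bounds the contribution by $[\![\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla\mathsf T_t)]\!]$. Now
$$\operatorname{tr}(\Sigma\nabla\mathsf T_t)\ge N+\log\det\Sigma+\log\det\nabla\mathsf T_t ,$$
and $\det\nabla\mathsf T_t=p_t/\pi(\mathsf T_t)$ almost everywhere (McCann, 1997).

It remains to bound $[\![\,|w|^2+\operatorname{tr}\Sigma-N-\log\det\Sigma\,]\!]$. Gaussians maximize entropy at fixed covariance, so this is at most $2[\![\mathrm{KL}(\mathrm{law}(V_s\mid Y)\|\gamma)]\!]$. By convexity of KL, that is at most $2\int I$. ∎

### A.4 Completing the proof

It suffices to show
$$\mathcal Z:=\langle f,K_T\tilde f\rangle\le e^\eta\|f\|_p\|\tilde f\|_p$$
for $f,\tilde f$ bounded above and below by positive constants. Assume $\mathcal Z>0$, and let $d\mathbb Q=\mathcal Z^{-1}f(\zeta_0)\tilde f(\zeta_T)\mathbf 1_{\mathcal G_T}\,d\mathbb P$. Write $\mathbb Q_t$ for the law of $\zeta_t$ under $\mathbb Q$, and put
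$$H=\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad H_t=\mathrm{KL}(\mathbb Q_t\|\bar\pi),\qquad\mathcal E=H-\tfrac12(H_0+H_T).$$
We use repeatedly that $\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal G_T}e^X]\le1$ implies $\mathbb E_{\mathbb Q}X\le H$. With Lemma 7(a), this gives $H\ge H_0$ and $H\ge H_T$. In particular $H-H_0\le2\mathcal E$.

**Step 1: velocity and noise.** Apply Lemma 7(b) with the square roots of the densities of $\mathbb Q_0$ and $\mathbb Q_T$. This gives
$$\mathbb E_{\mathbb Q}\Big[\Xi_\psi+\int\Upsilon\,dt\Big]\le\mathcal E .$$
Let $\varrho$ be the conditional density of $V_t$ given $Z_t$, relative to $\gamma$. Take $\psi=0$ and $e^{2\Upsilon}=(\min\{\varrho,R\}+1/R)/(1+1/R)$, and let $R\to\infty$. We obtain $\int I\le2\mathcal E$.

Now take the field $\psi$ of Section A.3. On $\Omega$ it is an average, with total weight at most one, of vectors $z-z'$ with $z'\in\Omega$. It is therefore admissible, and $\mathbb E_{\mathbb Q}\Xi_\psi\le\mathcal E$. The exponential supermartingale of Brownian motion, conditioned on $\zeta_0$, gives
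$$\mathbb E_{\mathbb Q}\int\langle\psi,\sqrt2\,dW\rangle\le16(H-H_0)+\tfrac1{16}\mathbb E_{\mathbb Q}\int|\psi|^2 .$$
Since $\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[V_t\mid Z_t]\big|^2\le2I(t)$, we also have
$$-\mathbb E_{\mathbb Q}\int\langle\psi,V\rangle\le8\int I+\tfrac1{16}\mathbb E_{\mathbb Q}\int|\psi|^2 .$$

**Step 2: position.** Let $\Delta=\mathsf T_tY-Z_s$. Add the three bounds, apply Jensen's inequality to the quadratic terms, and use Assumption 1:
$$\begin{aligned}\mathbb E_{\mathbb Q}\int\langle\psi,dV\rangle&\le C\mathcal E+[\![\,\langle\nabla U(Z_s),\Delta\rangle+\tfrac18|\Delta|^2+\textstyle\sum_j\frac2{B_j}\langle g_j(Z_s),\Delta\rangle^2\,]\!]\\&\le C\mathcal E+[\![\,U(\mathsf T_tY)-U(Z_s)-\tfrac18|\Delta|^2+\eta\,]\!].\end{aligned}$$
Insert this in Lemma 8. We have $\frac1{16}|Y-\mathsf T_tY|^2\le\frac18|\Delta|^2+\frac18\sigma^2|\omega|^2$, and $U+\log\pi$ is constant on $\Omega$. Hence
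$$[\![\,\log p_t(Y)-\log\pi(Z_s)\,]\!]\le C\mathcal E+(\eta+N\sigma^2)\int\chi .$$
Let $\sigma\to0$. By lower semicontinuity of entropy and Fatou's lemma, the lower limit of the left side is at least $\int\chi\,\mathrm{KL}(\mathrm{law}_{\mathbb Q}(Z_t)\|\pi)\,dt$. Adding $\int\chi I\le2\mathcal E$ shows that $H_t\le C\mathcal E+\eta$ for some $t$.

**Step 3: endpoints.** Put $f_t=K_t^*f$ and $\tilde f_t=K_{T-t}\tilde f$, so that $d\mathbb Q_t/d\bar\pi=f_t\tilde f_t/\mathcal Z$. Apply the inequality $H\ge H_0$ to the path on $[0,t]$, and $H\ge H_T$ to the path on $[t,T]$:
$$H_0\le\mathbb E_{\mathbb Q}\log\frac{f(\zeta_0)\tilde f_t(\zeta_t)}{\mathcal Z},\qquad H_T\le\mathbb E_{\mathbb Q}\log\frac{f_t(\zeta_t)\tilde f(\zeta_T)}{\mathcal Z}.$$
Their sum is $H_0+H_T\le H+H_t$. Thus $H\le2\mathcal E+H_t\le C_2\mathcal E+\eta$ for an absolute $C_2\ge4$.

With $p=2-2/C_2$, this implies $(H_0+H_T)/p\le H+\eta$. The entropy inequality now gives
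$$\log\mathcal Z=\mathbb E_{\mathbb Q}\log f(\zeta_0)+\mathbb E_{\mathbb Q}\log\tilde f(\zeta_T)-H\le\log\big(\|f\|_p\|\tilde f\|_p\big)+\eta .\qquad∎$$

## B Proof of Corollary 2

**Leaving $G$ is rare.** Start from $\bar\pi$, and use a time grid of mesh $1/(CM^2D)$. Within one cell and before the exit, the position moves by less than $1/M$, and the drift changes the velocity by less than $\frac14$. A first exit therefore requires one of the following events.

- At a grid time, the position is within $1/M$ of $\partial\Omega$ or the velocity is outside $\frac12\mathcal V$. By Lemma 7(a), this has probability at most $2e^{-8D}$ per grid time.
- The process $\sqrt2\,W$ oscillates by more than $\frac14$ in a cell. This has probability at most $e^{-8D}$ per cell.
- A kick lands outside $\frac12\mathcal V$. By Lemma 7(a), (3) and Cauchy–Schwarz, such kicks occur at mean rate at most $2M^2e^{-4D}$.

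So the exit probability during one block is $\tau\le e^{-3D}/100$.

**One block.** Both $K=K_{14}$ and $K^*$ contract $L^1(\bar\pi)$ and satisfy the bound of Theorem 1. Index $L^r$ by $a=1-1/r$. By Riesz–Thorin interpolation, for $a\le1/p'$ each operator maps index $a$ to index $a/(p-1)$ with norm at most $e^{\eta p'a}$. The indices grow geometrically. So for $a=\eta/D$ and $m=O(\log D)$, both $K^m$ and $K^{*m}$ map $L^r$ to $L^2$ with norm at most $e^{C\eta}$. Let a block have duration $28m$.

Let $h\le e^D$ be a probability density relative to $\pi$. Then $\|h\|_r\le e^\eta$, and $K^{*m}h$ has mass at least $1-e^D\tau$. For small $\eta$ it follows that
$$\|K^{*m}h-1\|_2\le\tfrac1{10},\qquad\|K^m\mathbf 1_A\|_2\le e^{C\eta}\pi(A)^{1-a}\le2\big(\pi(A)+e^{-2D}\big).$$
Also $|\langle1,K^m\mathbf 1_A\rangle-\pi(A)|\le\tau$, by Lemma 7(a). Hence the density $h'$ of the surviving position satisfies
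$$\Big|\int_A(h'-1)\,d\pi\Big|\le\tfrac14\pi(A)+e^{-2D}\qquad\text{for all }A .$$

**Many blocks.** Clipping $h'$ to $[\frac34,\frac54]$ shows that $h'=\frac12+\frac12h_1$ up to $L^1$ error $Ce^{-2D}$, where $h_1\le2$ is a probability density. A block preserves the constant density up to $L^1$ error $\tau$.

By induction, the density after $j$ blocks is $1-2^{-j}+2^{-j}h_j$ with $0\le h_j\le2$, up to $L^1$ error $Cje^{-2D}$. The same quantity bounds the mass of runs that leave $G$. Take $j=\lceil\log_2(1/\delta)\rceil$. ∎

## C Proof of Lemma 4

### C.1 Conventions

The following facts are used here and in Appendix D.

**Volume.** Let $U$ be $e^{O(L)}$-Lipschitz on $\mathbb B$, with minimum $U^*$ and Gibbs measure $\pi$. Shrinking $\mathbb B$ about a minimizer gives
$$e^{-O(dL)}\operatorname{vol}\mathbb B\le\int_{\mathbb B}e^{-(U-U^*)}\le\operatorname{vol}\mathbb B .$$
For large $C_1$ this has two consequences.

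- **(V1)** $\pi(U-U^*\ge t)\le e^{D-t}$.
- **(V2)** If $U(\hat x)-U^*\le t$, the uniform law on a ball of radius $e^{-O(L)}$ about $\hat x$, contained in $\mathbb B$, is at most $e^{D+t}\pi$.

**Confinement.** Every penalty below has coefficient at least $e^{3L}$. So all points with $U-U^*=O(D)$ lie in $\mathbb B(\frac32\sqrt d)$. Consequently Assumption 2 holds with $M=e^{O(L)}$ at any level $D'=O(D)$, $D'\ge D$, for $\Omega=\mathbb B$ and $\mathcal V=\{|v|^2\le CD'\}$.

**Penalties.** The component $u_0$ collects the penalties and needs no queries. We take $B_0=e^{O(L)}$ so large that $|\langle g_0,\Delta\rangle|\le B_0/4$ and $\frac4{B_0}\langle g_0,\Delta\rangle^2\le\eta/2$.

**Queries.** For $i\ge1$, we first thin proposed kicks using an upper bound on $\lambda_i^+$ that needs no query. Only the surviving proposals query $f_i$. If these bounds sum to at most $R$, the number of queries up to time $T$ is dominated by a Poisson variable with mean $RT$.

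We abort a run after $2RT+D$ queries, an event of probability at most $e^{-D}$. Proposals are capped in the same way. We also abort if $x$ leaves $\mathbb B$, $v$ leaves $\mathcal V$, or some $|y_i|$ exceeds $\kappa/4$.

### C.2 The induction

Let $F_s=\frac12|x|^2+s(P+\sum_ih_i)$ and $E_s=F_s-\min_{\mathbb B}F_s$. We double $s$ from the largest power of two with $s\le1$ and $sn\beta\le1$ until $s=1$. There are $O(L)$ stages. For an absolute constant $A\ge1$, we maintain
$$E_s(\hat x)\le AD,\qquad s\sum_ir_i\le A(E_s+D)\ \text{ on }\mathbb B .\tag{7}$$
Initially (7) holds for $\hat x=0$ and the tangents at $0$.

Since $F_{2s}=2F_s-\frac12|x|^2$, we have $|E_{2s}-2E_s|\le2d$. It therefore suffices to improve (7), at the same $s$, to a constant that does not depend on $A$.

Put $\rho_i=sr_i$, $\kappa'=16A\beta$ and $U=F_s+\sum_i\rho_i^2/(2\kappa')$. By (7), $0\le U-F_s\le E_s+D$. Hence
$$E_s-D\le U-U^*\le2E_s+D .\tag{8}$$
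Decompose $U$ using $q=\frac12|x|^2+s\sum_ia_i$, $u_0=sP$ and $u_i=\phi_{\kappa'}\circ\rho_i$. Lemma 3 gives Assumption 1. For $i\ge1$, the kick rate is at most $72\kappa'+3\ell|v|=\tilde O(\beta)$.

**A new point.** Apply Corollary 2 at level $O(AD)$, starting as in (V2). Apart from mass $O(e^{-D})$, the law of the result $X_0$ is at most $2\pi$. By (V1) and (8), $E_s(X_0)\le3D$ except with probability $O(e^{-D})$. This is the new $\hat x$.

**A trajectory.** Run the process from $X_0$ for one more unit of time, with a fresh velocity. Use $\mathcal V=\{|v|^2\le CD\}$, with $C$ independent of $A$. By Appendix B, the path stays in $G$ except with probability $O(e^{-D})$.

Fix $x\in\mathbb B$ and let $\psi(z)=z-x$. Apply Markov's inequality to Lemma 7(b) with $f=\tilde f=1$, and to the Brownian supermartingale. Among paths that stay in $G$, all but a set of probability $Ce^{-2D}$ satisfy
$$\Xi_\psi\le2D,\qquad\int_0^1\langle\psi,\sqrt2\,dW\rangle\le2D+\int_0^1|\psi|^2 .$$
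Expand $d\langle V,\psi\rangle=|V|^2dt+\langle\psi,dV\rangle$ and use $|V|^2+|\psi|^2\le CD$. With Assumption 1, this gives
$$\int_0^1\langle\nabla U(X_t),X_t-x\rangle\,dt\le CD+\int_0^1\sum_j\frac2{B_j}\langle g_j,\psi\rangle^2dt\le CD+\frac12\int_0^1\mathrm{Br}_U(x,X_t)\,dt .$$
The integrand on the left is $\mathrm{Br}_U(x,X_t)+U(X_t)-U(x)$. Moreover $U-s\sum_ih_i$ is convex. Using (8), we conclude that
$$\int_0^1s\sum_i\mathrm{Br}_{h_i}(x,X_t)\,dt\le4E_s(x)+CD .\tag{9}$$

**New tangents.** Let $m=\lceil8\beta\rceil$. For each $i$, let the new $a_i$ be the average of the tangents to $h_i$ at $X_t$ over $m$ independent uniform times $t\in[0,1]$.

Given the path, the new $s\sum_ir_i(x)$ is a sum of $nm$ independent variables in $[0,1]$. Its mean is the left side of (9). By a Chernoff bound, it exceeds twice its mean plus $2D$ with probability at most $e^{-2D}$.

Take a union bound over an $e^{-O(L)}$-net of $\mathbb B$ with at most $e^D$ points, and extend by Lipschitz continuity. This gives $s\sum_ir_i\le8E_s+CD$ on $\mathbb B$, with $C$ independent of $A$.

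Each stage fails with probability $O(e^{-D})$ and uses $\tilde O(d+n+n\beta)$ queries. ∎

## D Proof of Theorem 2

We prove (2) with $C\delta$ in place of $\delta$, which suffices after rescaling $\delta$. Condition on success in Lemma 4, and let $\tilde\pi\propto e^{-F}\mathbf 1_{\mathbb B}$.

**Parameters.** Let $D'$ be a large constant multiple of $D$, and set
$$\Omega_x=\{x\in\mathbb B:F(x)\le F^*+10D'\}.$$
On $\Omega_x$, Lemma 4 gives $\sum_ir_i\le R_*$ for a known $R_*=O(D)$. Define
$$\Gamma=2\kappa+\min\big\{8n\ell^2,\ 4\ell R_*/\sqrt\eta\big\}.$$
Run Algorithm 1 in the coordinates $z=(x,y/\sqrt\Gamma)$, with
$$\Omega=\{x\in\Omega_x,\ \|y\|_\infty\le\kappa/4\},\qquad\mathcal V=\{|v_x|^2\le CD',\ |v_y|^2\le C(n+D')\}.$$
With $\rho_i=r_i(x)-y_i$, the potential (1) decomposes as
$$q=\tfrac12|x|^2+\sum_i\Big(a_i(x)+y_i+\frac{\delta y_i^2}{n\kappa^2}\Big),\qquad u_0=P+\Lambda\sum_i\Big(|y_i|-\frac\kappa8\Big)_+,\qquad u_i=\phi_\kappa\circ\rho_i .$$

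**Curvature.** Choose $\kappa\ge128\beta$, so that Lemma 3 applies to each $\rho_i$. For two points of $\Omega$, write $\Delta r,\Delta\rho\in\mathbb R^n$ for the vectors of increments. We have $|\Delta r_i|\le2\ell|\Delta x|$. Since $r_i\ge0$, we also have $\sum_i|\Delta r_i|\le2R_*$. Therefore
$$|\Delta r|^2\le\min\{4n\ell^2|\Delta x|^2,\ 4\ell R_*|\Delta x|\}\le\frac\Gamma2\big(|\Delta x|^2+\eta\big).$$
As $\Delta y=\Delta r-\Delta\rho$, it follows that
$$\tfrac14|\Delta z|^2\le\tfrac14|\Delta x|^2+\frac{|\Delta r|^2+|\Delta\rho|^2}{2\Gamma}\le\tfrac12|\Delta x|^2+\frac{|\Delta\rho|^2}{4\kappa}+\frac\eta4 .$$
The Bregman divergence of $q$ supplies the first term, and Lemma 3 supplies the second. With our choice of $B_0$, Assumption 1 holds.

**Marginal.** We have $0\le r_i\le\kappa/16$ and $\kappa\ge CL$. So $\mathcal N(r_i(x),\kappa)$ puts mass at most $\delta/n$ outside $[-\kappa/8,\kappa/8]$. Integrating $e^{-U}$ over $\|y\|_\infty\le\kappa/4$ therefore gives a constant times $e^{-F(x)}$, up to a factor $e^{\pm C\delta}$.

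Assumption 2 at level $D'$ follows from (V1) near $\partial\Omega_x$, and from the penalty near $|y_i|=\kappa/4$. By (V2), the initial law in step 2 is at most $e^{D'}\pi$.

Apply Corollary 2, and add the probabilities of failed localization and of aborts. The law $\nu_1$ of the final $x$ satisfies
$$|\nu_1(A)-\tilde\pi(A)|\le C\delta\,\tilde\pi(A)+CLe^{-D}.\tag{10}$$

**Query count.** For $i\ge1$, we have $\lambda_i^+\le72\kappa+3\ell|v_x|+2\sqrt\Gamma\,|v_{y,i}|$. On $\mathcal V$ these bounds sum to
$$\tilde O\big(n+n\beta+\sqrt\Gamma\,(n+\sqrt{nd})\big),\qquad\text{where }\ \Gamma=\tilde O\big(1+\beta+\min\{n\beta^2/d,\ \beta\sqrt d\}\big).$$
Since $\sqrt{\Gamma nd}=\tilde O(d+n+n\beta)$ and the total duration is $O(L^2)$, this is the bound in part 1.

**Part 2.** Run the process on $F$ itself, with $\Omega=\mathbb B$. Put the linear functions $\ell\langle c_i,x\rangle$ into $q$, and take $u_i=h_i-\ell\langle c_i,x\rangle$. Assumption 1 holds with $B_i=(32+4/c)\beta$, and these components have kick rates $\tilde O(\beta)$. Starting near $\hat x$, Corollary 2 again gives (10).

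**Perturbation.** Choose $b=e^{-O(L)}$ so that $F$ varies by at most $\delta$ on balls of radius $b$. Step 4 adds uniform noise from $\mathbb B(b)$. The resulting density at $x\in\sqrt d\,\Theta$ is $\nu_1(x+\mathbb B(b))/\operatorname{vol}\mathbb B(b)$. For large $C_1$, (10) shows that it differs from $\tilde\pi(x)$ by at most
$$C\delta\big(\tilde\pi(x)+1/\operatorname{vol}\mathbb B(\sqrt d)\big).$$

**Removing the penalty.** Let $Z_\Theta=\int_{\sqrt d\,\Theta}e^{-F}$. By scaling, for $t\ge1$ the integral of $e^{-(F-P)}$ over $t\sqrt d\,\Theta\cap\mathbb B$ is at most $t^de^{n\beta(t-1)}Z_\Theta$. Integrating against $\Lambda e^{-\Lambda(t-1)}dt$ gives
$$\int_{\mathbb B}e^{-F}\le\frac\Lambda{\Lambda-d-n\beta}\,Z_\Theta\le(1+\delta)Z_\Theta .$$
Thus on $\sqrt d\,\Theta$, the density $\tilde\pi$ agrees with the rescaled $\pi_\beta$ up to a factor $1+\delta$.

On $\Theta$, the measure $\nu_0$ dominates the uniform law of $\mathbb B(1)$. So the accepted outputs satisfy (2) with $C\delta$. Taking $A=\Theta$ shows that the fallback to $\nu_0$ has probability at most $C\delta$. This proves (2). ∎

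## E Proofs of the End-to-End Guarantees

**Proof of Corollary 5.** The law $(1-\xi)\pi_\beta+\xi\nu_0$ is a post-processing of $\pi_\beta$, so it has the privacy guarantees of Lemma 1. By (2), the ratio of the output law to this law lies in $[1-\xi/2,\,1+\xi/2]\subset[e^{-\xi},e^\xi]$. Apply this on both neighboring datasets and chain the inequalities of Section 2.2. The TV bound also follows from (2).

For the two query bounds, take $\beta=\varepsilon/8$ and $\xi=\varepsilon/(4n)$, or $\beta=\mu\sqrt d/4$ and $\xi=\mu/(8n)$. ∎

**Proof of Theorem 3.** Assume $d\le n\varepsilon$, since otherwise any fixed point of $\Theta$ suffices. We may also assume $\Theta=\mathbb B(1)$. For a general domain, use the losses $\frac12(f_i+\operatorname{dist}(\cdot,\Theta))$ on the ball and project the answer. This at most doubles the excess risk.

*The mechanism.* For an anchor $a\in\Theta$, define
$$f_i^a(\theta)=\tfrac12\Big(f_i(\theta)+\tfrac1{32}\mathrm{Br}_{f_i}(\theta,a)^2\Big).$$
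This loss is convex and $1$-Lipschitz on $\mathbb B(2)$, and it depends only on $a$ and record $i$. It equals half the tangent to $f_i$ at $a$, plus $\frac12\phi_{16}(\mathrm{Br}_{f_i}(\cdot,a))$. By Lemma 3, part 2 of Theorem 2 applies with $c_i=\frac12\nabla f_i(a)$.

Let $J=\lceil\log_2(2n)\rceil$, $\beta_j=2^{j-J}\varepsilon/10$ and $\theta_0=0$. For $j=1,\dots,J$, draw $\theta_j$ as in Corollary 5, using the losses $f_i^{\theta_{j-1}}$, the parameter $\beta_j$ and $\xi=\beta_j/(2n)$. Return $\theta_J$.

*Privacy and queries.* Adaptive composition gives privacy $\sum_j5\beta_j\le\varepsilon$. Each of the $J$ rounds uses $\tilde O(n)$ queries.

*Accuracy.* Let $\theta^*$ minimize $\sum_if_i$ on $\Theta$, and put $\Psi(\theta)=\sum_i\langle\nabla f_i(\theta),\theta-\theta^*\rangle$. Then
$$0\le\sum_i\big(f_i(\theta)-f_i(\theta^*)\big)\le\Psi(\theta)\le2n .$$
Moreover $\mathrm{Br}_{f_i}(\theta^*,a)\le4$ and $\sum_i\mathrm{Br}_{f_i}(\theta^*,a)\le\Psi(a)$. So the nonnegative convex function $Q=\frac1{32}\sum_i\mathrm{Br}_{f_i}(\cdot,a)^2$ satisfies
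$$\langle\nabla Q(\theta),\theta-\theta^*\rangle\ge-Q(\theta^*)\ge-\Psi(a)/8 .$$

Let $U=\frac d2|\theta|^2+\frac\beta2(\sum_if_i+Q)$ be the potential of one round. Under its exact posterior, the divergence theorem gives $\mathbb E\langle\nabla U(\theta),\theta-\theta^*\rangle\le d$. Since $d\langle\theta,\theta-\theta^*\rangle\ge-d/4$, we obtain
$$\mathbb E\Psi(\theta)\le\frac{5d}{2\beta}+\frac{\Psi(a)}8 .$$
The TV error adds at most $4n\xi\le1$. Therefore
$$\mathbb E\Psi(\theta_j)\le\frac{3d}{\beta_j}+\frac18\,\mathbb E\Psi(\theta_{j-1}).$$
Unrolling gives $\mathbb E\Psi(\theta_J)\le40d/\varepsilon+1$. The expected excess risk is thus at most $41d/(n\varepsilon)$. ∎
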